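# How Cold Can Shaped Attention Be? A Square-Root Depth Law at Long Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaped attention stabilizes deep attention networks at initialization by centering the Softmax, adding the identity, and multiplying the standard temperature by $\sqrt n$, where $n$ is the width. We determine how much of this factor is needed on long sequences of nearly equicorrelated tokens, when depth, width and context length grow together. With the factor removed, and at any constant residual strength $\gamma$, the token covariance is preserved if and only if the depth is $o(\sqrt n)$. For temperatures between the two scalings we find an explicit critical depth $d_*$. The covariance at layer $\ell$ is multiplied by $(1-\ell^2/d_*^2)^{-1/2}$, up to an $O(\gamma^2)$ error, on a range that extends to $d_*$ as $\gamma\to0$. This is a finite-width instability at vanishing depth-to-width ratio, and the Gaussian value matrices cause it. With orthogonal values and enough tokens, the standard temperature is stable up to depth proportional to $n$.

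## 1 Introduction

Noci et al. [1] introduced *shaped attention* and showed that its token covariance converges locally to a stochastic differential equation (SDE) when the depth $d$ and width $n$ grow proportionally. Their temperature is $\sqrt n$ times the standard one. The logits therefore vanish, and the Softmax operates next to the uniform distribution. Their ablations show a degenerating covariance when the standard temperature is restored.

How far can the temperature be lowered? The theory in [1] fixes the number of tokens $m$. On equicorrelated tokens, however, its drift is of order $1/m$. One might hope that a long enough context makes the higher temperature unnecessary.

We show that a long context helps, but that the benefit saturates at depth of order $\sqrt n$. Gaussian value matrices gradually concentrate the tokens near a subspace of dimension $n/d$. This dimension then replaces $m$ as the number of terms over which attention averages.

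Our contributions are the following.

1. We compute the covariance of the attention network of [1], with the exact Softmax, in a joint limit of depth, width and context length (Theorem 4.2). Logits of order one are allowed, and $m\ge n^{1/2+\epsilon}$ tokens suffice.
2. We obtain matching upper and lower bounds on the temperature needed at depth $d$. Its order is $d/\sqrt n$ times the standard one, and we find the sharp constant for small residual strength (Corollary 4.3).
3. We show that orthogonal value matrices extend the stable depth at the standard temperature from order $\sqrt n$ to order $n$ (Theorem 4.4).

Section 2 gives the setup and earlier work. Section 3 explains the mechanism informally, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Background

**Setup.** Let $X_\ell\in\mathbb R^{m\times n}$ hold the tokens at layer $\ell$. The shaped attention network of [1] is

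$$X_{\ell+1}=\lambda X_\ell+\gamma A_\ell X_\ell\frac{W^V_\ell}{\sqrt n},\qquad A_\ell=I+\operatorname{Softmax}\Big(\frac{X_\ell W_\ell^QW_\ell^{K\top}X_\ell^\top}{\tau n}\Big)-\frac1m\mathbf 1\mathbf 1^\top .$$

Here $\gamma\in(0,1]$ and $\lambda=\sqrt{1-\gamma^2}$. The matrices $W^V_\ell\in\mathbb R^{n\times n}$ and $W^Q_\ell,W^K_\ell\in\mathbb R^{n\times n_k}$ have independent standard Gaussian entries. We measure temperature by

$$\theta=\tau^2/n_k .$$

The standard choice is $\theta=1$, while [1] takes $\theta=\tau_0^2n$.

**Neural Covariance.** Let $V_\ell=X_\ell X_\ell^\top/n$ and $P=I-\mathbf 1\mathbf 1^\top/m$, and put

$$C_\ell=PV_\ell P,\qquad q_\ell=m^{-2}\operatorname{tr}C_\ell^2 .$$

For tokens of constant spread, $1/q_\ell$ is an effective rank. The first drift term in [1, Theorem 4.2] equals $\gamma^2\tau_0^{-2}qV$. That theorem builds on the covariance SDE of Li, Nica and Roy [2], where finite-width effects are measured by $d/n$.

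**Long Contexts.** Giorlandino and Goldt [3] study signal propagation at infinite width and context length. Nait Saada, Naderi and Tanner [4] analyze centered attention with $m$ proportional to $n$. Their multilayer results fix the depth and model attention by independent random Markov matrices. Castin et al. [5] use the fact that Softmax attention is affine on a Gaussian token distribution, and find finite-time blow-up for certain deterministic weights. Our Lemma C.1 is an approximate, finite-sample counterpart of that fact. The deep random limits in [6, 7] keep tokens on a sphere, which excludes growth of their norms.

**Products of Random Matrices.** It is known that Gaussian products become anisotropic with depth, and that orthogonal weights avoid this [8]. For a linear network on $m$ inputs, the covariance spectrum changes at depth $n/m$ [9]. Orthogonal values are suggested in [4] as a way to slow rank collapse, and He and Hofmann [10] combine shaped attention with identity values. What we add is the feedback of this anisotropy through the Softmax, controlled over a diverging number of layers.

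## 3 Warm-Up: Where the Square Root Comes From

This section is heuristic and is not used in the proofs. Start from

$$V_\rho=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top,\qquad 0\le\rho<1,$$

and suppose that $V_\ell\approx\pi_\ell V_\rho$ entrywise. The drift above suggests $\pi_{\ell+1}=\pi_\ell(1+\gamma^2q_\ell/\theta)$.

Each value matrix adds variance $\gamma^2(2-\gamma^2)(1-\rho)^2/n$ to an off-diagonal entry of $C_\ell/\pi_\ell$. Each entry stays small, but the mean square of the entries is what drives the drift:

$$\frac{q_\ell}{\pi_\ell^2}\approx(1-\rho)^2\Big(\frac1m+\frac{\gamma^2(2-\gamma^2)\ell}{n}\Big).$$

At long context the second term dominates. Solving the recursion gives

$$\pi_\ell^{-2}\approx1-\frac{\ell^2}{d_*^2},\qquad d_*:=\frac{\sqrt{n\theta}}{(1-\rho)\gamma^2\sqrt{2-\gamma^2}}. \tag{1}$$

A proof faces three obstacles. At $\theta=1$ the logits are not small, so the Softmax cannot be linearized entrywise. The attention weights also change the spectrum, so the moment equations do not close. Finally, any skewness of the token cloud produces a drift that feeds back into the skewness.

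## 4 Shaped Attention at Long Context

### 4.1 Main Result – The Critical Depth

Fix $\rho\in[0,1)$ and a small $\epsilon>0$. The parameters $m,n_k,\gamma,\theta$ may depend on $n$, with $m,\theta,\gamma^{-1}\le n^{1/\epsilon}$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\max}$ for the largest absolute entry.

**Definition 4.1 (Long-context regime).** With $r_*=\sqrt{n/\theta}$, we require $1\le\theta\le n^{1-\epsilon}$, $n_k\ge n^\epsilon r_*$, and

$$\|V_0-V_\rho\|_{\max}\le n^{-\epsilon}r_*^{-1/2},\qquad \|C_0\|/m\le n^{-\epsilon}/r_* .$$

The input conditions hold for $V_0=V_\rho$ when $n^\epsilon r_*\le m\le n$. They also hold with probability tending to one for $m\ge n^{2\epsilon}r_*$ *Gaussian tokens*. These are independent rows with law $\mathcal N(\sqrt{\rho n}\,u,(1-\rho)I_n)$, for a fixed unit vector $u$.

**Theorem 4.2.** *For every $t_1<1$ there is a constant $c=c(t_1,\rho)$ with the following property. In the long-context regime, fix $t\in(0,t_1]$ and suppose $\gamma t\le1/c$. Then, with probability tending to one,*

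$$\max_{\ell\le td_*}\Big\|V_\ell-\frac{V_\rho}{\sqrt{1-\ell^2/d_*^2}}\Big\|_{\max}\le c\gamma^2t^4+o(1).$$

The theorem covers every $\gamma$ for small $t$, and every $t<1$ for small $\gamma$.

**Corollary 4.3 (Sharp thresholds).** *In the long-context regime the following hold.*

1. *For any $\gamma$, we have $\max_{\ell\le d}\|V_\ell-V_0\|_{\max}\to0$ in probability if and only if $d/d_*\to0$.*
2. *For $K>1$ and $\gamma\le\gamma_0(K,\rho)$, the first layer at which $\max_\alpha V_\ell^{\alpha\alpha}\ge K$ is $\big(\sqrt{1-K^{-2}}+O_{K,\rho}(\gamma^2)+o_{\mathbb P}(1)\big)d_*$.*
3. *If $\gamma\to0$ and $d/d_*\to s$, then $\max_{\ell\le d}\|V_\ell\|_{\max}$ is bounded in probability for $s<1$, and tends to infinity in probability for $s\ge1$.*

To read these as temperature thresholds, note that $d/d_*=\tau_*/\tau$, where

$$\tau_*=(1-\rho)\gamma^2\sqrt{2-\gamma^2}\;d\,\sqrt{n_k/n}.$$

There are two consequences at proportional depth $d=Tn$.

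First, for constant $\gamma$, the exponent in the temperature of [1] cannot be lowered, however large a polynomial the context length is. If $\theta\le n^{1-\epsilon}$, the diagonal entries move by a constant within $o(n)$ layers. They therefore have no Skorohod limit in the time variable $\ell/n$.

Second, the standard temperature can be kept if the residual branch is weakened to $\gamma=gn^{-1/4}$. The covariance then stays bounded exactly when $\sqrt2(1-\rho)Tg^2<1$.

### 4.2 Orthogonal Values Reach Proportional Depth

**Theorem 4.4.** *Let $\gamma=1$, and replace each $W_\ell^V/\sqrt n$ by any deterministic orthogonal matrix. Let $\theta\ge1$ and $n_k\ge n$, and take $m\ge n^{1+\epsilon}$ Gaussian tokens. There are absolute constants $t_0,c>0$ such that, for every fixed $t\in(0,t_0]$, with probability tending to one,*

$$\max_{\ell\le tn\theta}\Big\|V_\ell-\frac{V_\rho}{\sqrt{1-2(1-\rho)^2\ell/(n\theta)}}\Big\|_{\max}\le ct^2 .$$

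Identity values are included, and so are independent Haar values, by conditioning. On the same inputs, with $\gamma=\theta=1$, the covariance first moves at depth of order $\sqrt n$ for Gaussian values and of order $n$ for orthogonal values.

## 5 Discussion

**Effective Depth.** A small ratio $d/n$ does not ensure that an attention network is close to its infinite-width limit. At the standard temperature and constant $\gamma$, the parameter that matters in our setting is $d^2/n$.

**Scope.** We treat the unmasked, single-head attention network of [1, Theorem 4.2] at initialization. Feedforward blocks and arbitrary inputs are not covered. For a general constant $\gamma$, our lower bound proves growth by a constant factor. Growth by an arbitrarily large factor is proved only for small $\gamma$. The behavior beyond this range at fixed $\gamma$ remains open.

## A Preliminaries

### A.1 Notation and Tools

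Let $x^\alpha$ be row $\alpha$ of $X/\sqrt n$, viewed as a column vector. We usually omit the layer index, and a prime on a state variable denotes the next layer. Write $\operatorname{avg}$ for averages over token indices, and $\|f\|_2^2=\operatorname{avg}|f^\alpha|^2$. Put $\bar x=\operatorname{avg}x^\alpha$ and $y^\alpha=x^\alpha-\bar x$, so that $C^{\alpha\beta}=\langle y^\alpha,y^\beta\rangle$. Define

$$\Sigma=\operatorname{avg}y^\alpha y^{\alpha\top},\quad \delta^\alpha=|y^\alpha|^2-\operatorname{tr}\Sigma,\quad k=\operatorname{avg}\delta^\alpha y^\alpha,\quad H=\frac{C\circ C}m,\quad v=1-\rho,$$

where $\circ$ is the entrywise product. Then $\|\Sigma\|=\|C\|/m$ and $q=\operatorname{tr}\Sigma^2$. We repeatedly use

$$\operatorname{avg}\langle u,y^\alpha\rangle^2\le\|\Sigma\||u|^2,\qquad|\operatorname{avg}f^\alpha y^\alpha|\le\|\Sigma\|^{1/2}\|f\|_2,$$

and Schur's bound $\|S_1\circ S_2\|\le\|S_1\|\max_\alpha S_2^{\alpha\alpha}$ for positive semidefinite matrices.

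Let $W=W^{V\top}/\sqrt n$ and $B=W^KW^{Q\top}/\tau$. A layer maps each token $x$ to exactly

$$x'=Mx+\gamma W\psi(x),\qquad M=\lambda I+\gamma W(I+\Sigma B),$$

where

$$\psi(x)=\frac{\operatorname{avg}e^{\langle Bx,y^\nu\rangle}y^\nu}{\operatorname{avg}e^{\langle Bx,y^\nu\rangle}}-\Sigma Bx .$$

Given $W^Q$, we have $Bx\sim\mathcal N(0,\chi|x|^2I/\theta)$, where $n_k\chi$ is chi-squared with $n_k$ degrees of freedom. In particular $\mathbb P(\chi>2)\le e^{-n_k/8}$.

We write $Z\prec a$, or $Z=O_\prec(a)$, if $\|Z\|_{L^p}=O_{p,\iota}(n^\iota a)$ for all $p\ge1$ and $\iota>0$. This is a moment version of the stochastic domination used in random matrix theory. It is preserved by products, expectations and maxima of polynomially many variables. One-step bounds hold conditionally on the past, and $\mathbb E_\ell$ is the corresponding expectation.

For symmetric matrix martingale differences $\Xi_\ell$ and $p\ge2$, the noncommutative Burkholder inequality [11] states, in Schatten norms, that

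$$\mathbb E\Big\|\sum\Xi_\ell\Big\|_{S_p}^p\le c_p\Big(\mathbb E\Big\|\Big(\sum\mathbb E_\ell\Xi_\ell^2\Big)^{1/2}\Big\|_{S_p}^p+\sum\mathbb E\|\Xi_\ell\|_{S_p}^p\Big).$$

When $d$ and the dimension are polynomial in $n$, taking $p$ large gives

$$\|\Xi_\ell\|\prec a,\quad \|\mathbb E_\ell\Xi_\ell^2\|\prec b^2\quad\Longrightarrow\quad\max_{j\le d}\Big\|\sum_{\ell<j}\Xi_\ell\Big\|\prec a+b\sqrt d. \tag{2}$$

### A.2 A General Statement

We treat both kinds of value matrices together. Let $r$ be a parameter, which will be the order of the effective rank at depth $d$.

- **(H1)** We have $1\le\theta\le n^{1/\epsilon}$, $m,d\le n^{1/\epsilon}$ and $n^\epsilon\le r\le\min(n_k,n^{-\epsilon}m)$. The number $\kappa=\gamma^2d/(\theta r)$ is bounded away from $0$ and $\infty$.
- **(H2)** Either the values are Gaussian, $\gamma^2dr\le n$, and we set $\sigma^2=\gamma^2(2-\gamma^2)$; or they are orthogonal, $\gamma=1$, and we set $\sigma=0$.
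- **(H3)** The deterministic input satisfies $\|V_0-V_\rho\|_{\max}\prec r^{-1/2}$, $\|\Sigma_0\|\le2/r$, $\|\delta_0\|_2^2=O(1/r)$ and $|k_0|+\|PH_0P\|=O(n^{-\epsilon}/r)$.

Define $\mu_\ell=\gamma^2q_\ell/\theta$ and $\pi_\ell=\prod_{j<\ell}(1+\mu_j)$.

**Proposition A.1.** *For each $K\ge2$ there is $L=L(K)$ such that the following holds under (H1)–(H3), provided $\gamma^2\kappa L^2\le1$. With probability tending to one, uniformly over $\ell\le\min(d,\inf\{j:\pi_j>K\})$, we have $\|V_\ell-\pi_\ell V_\rho\|_{\max}=o(1)$ and*

$$\Big|\pi_\ell^{-2}-1+\frac{2\gamma^2q_0\ell}{\theta}+\frac{\gamma^2\sigma^2v^2\ell^2}{n\theta}\Big|\le4\gamma^2\kappa^2L^2+o(1).$$

The proof occupies the rest of this appendix and Appendices B–D. Put

$$D=\theta r,\qquad h=(rd)^{-1/2},\qquad\eta=n^{-\epsilon/100}.$$

Then $D\ge r\ge\eta^{-100}$ and $\gamma^2/D=\kappa/d$. Also $r=O(d)$, so $1/d=O(h)$ and $h=O(1/r)$. For Gaussian values, $\gamma^2/n\le h^2$ and $r=O(\sqrt n)$.

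### A.3 A Linear Flow and a Stopping Time

Define $\tilde x^\alpha_0=x_0^\alpha$ and $\tilde x_{\ell+1}^\alpha=M_\ell\tilde x_\ell^\alpha$, where $M_\ell$ uses the covariance $\Sigma_\ell$ of the *true* tokens. Tildes mark quantities computed from the $\tilde x^\alpha$.

Let $e^\alpha=y^\alpha-\tilde y^\alpha$ and $e^0=\operatorname{avg}(x^\alpha-\tilde x^\alpha)$. Let $\mathcal E$ have rows $e^\alpha/\sqrt m$, for $1\le\alpha\le m$. Consider the following bounds.

| Linear flow | Error |
|---|---|
| (L1) $\lVert\tilde V-\pi V_\rho\rVert_{\max}\le r^{-2/5}$ | (E1) $\max_{\alpha\ge1}\lvert e^\alpha\rvert\le\eta^6$ |
| (L2) $\lVert\tilde\Sigma\rVert\le L/(2r)$ | (E2) $\lVert\delta-\tilde\delta\rVert_2\le\eta^5r^{-1/2}$ |
| (L3) $\lVert\tilde\delta\rVert_2^2\le\sqrt{\log n}/r$ | (E3) $\lVert\mathcal E\rVert\le\eta^4r^{-1/2}$ |
| (L4) $\lVert P\tilde HP\rVert\le\eta^{14}/r$ | (E4) $\lvert e^0\rvert\le\eta^3$ |
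| (L5) $\lvert\tilde k\rvert\le\eta^{14}/r$ | |

They hold at layer $0$ for large $n$. Let $N$ be the first layer at which one of them fails, or $\pi_\ell>K$, or $\ell=d$. We will show that all nine hold at layer $N$ with probability tending to one. **Every one-step estimate below is for $\ell<N$.**

For such $\ell$, the table gives $\|\Sigma\|\le L/r$ and $\|V-\pi V_\rho\|_{\max}=O(\eta^3)$. Hence $q=O(1/r)$, $\mu=O(1/d)$ and $\pi_N\le K+o(1)$.

We solve recursions of the form $u'=(1+\mu)^ju+\Xi$ by dividing by $(\pi')^j$. This multiplies $\Xi$ by a predictable scalar of order one, so it preserves both centering and our bounds.

The table also gives

$$\|\delta\|_\infty=O(\eta^6),\quad\|\delta\|_2^2=O\Big(\frac{\sqrt{\log n}}r\Big),\quad\operatorname{avg}|C^{\alpha\beta}|^3=O\Big(\frac{\eta^{14}}r\Big),\quad\|PHP\|=O\Big(\frac{\eta^{12}}r\Big). \tag{3}$$

The first two are immediate. For the third, $\operatorname{avg}|\tilde C^{\alpha\beta}|^3=O(r^{-7/5}+1/m)$, while $C-\tilde C$ has entries $O(\eta^6)$ and root mean square $O(\eta^6r^{-1/2})$. For the fourth, $\|PHP\|^{1/2}$ is the norm of the matrix with rows $(y^\alpha\otimes y^\alpha-\Sigma)/\sqrt m$. Use $y\otimes y-\tilde y\otimes\tilde y=e\otimes y+\tilde y\otimes e$, Schur's bound and (L4).

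Finally, $k=\tilde k+\operatorname{avg}\tilde\delta^\alpha e^\alpha+\operatorname{avg}(\delta^\alpha-\tilde\delta^\alpha)y^\alpha$, so

$$|k|\le(\log n)^{1/4}r^{-1/2}\|\mathcal E\|+O(\eta^5/r)\prec\eta^4/r. \tag{4}$$

## B Lemmas on the Linear Flow

Define the symmetric bilinear form $\xi(a,b)=\langle Ma,Mb\rangle-(1+\mu)\langle a,b\rangle$ and the matrix

$$\Gamma=\frac{\sigma^2}{2n}I+\frac{\gamma^4}\theta\Sigma^2 .$$

The second summand has norm at most $\gamma^2\kappa L^2h^2\le h^2$. Thus $\|\Gamma\|\le2h^2$.

**Lemma B.1 (One step).** *On unit vectors, $\xi$ is centered and $\xi\prec h$. Any product of three such values has expectation $O_\prec(h^3r^{-1/2})$. Moreover,*

$$\begin{aligned}\mathbb E_\ell\,\xi(a,b)\xi(u,w)={}&\langle a,\Gamma u\rangle\langle b,w\rangle+\langle a,u\rangle\langle b,\Gamma w\rangle\\&+\langle a,\Gamma w\rangle\langle b,u\rangle+\langle a,w\rangle\langle b,\Gamma u\rangle+O_\prec(h^2/r).\end{aligned}\tag{5}$$

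*Proof.* Put $f_a=\Sigma Ba$, so $|f_a|\prec D^{-1/2}$. Let $G=W^\top W-I$ and $J=\lambda\gamma W+\gamma^2G$. Then $\xi(a,b)$ is the sum of the centered terms

$$\begin{aligned}\xi_1&=\langle a,(J+\lambda\gamma W^\top)b\rangle\prec h,\\ \xi_2&=\gamma^2(\langle a,f_b\rangle+\langle f_a,b\rangle)\prec h,\\ \xi_3&=\gamma^2\langle f_a,f_b\rangle-\mu\langle a,b\rangle\prec hr^{-1/2},\\ \xi_4&=\langle a,Jf_b\rangle+\langle b,Jf_a\rangle\prec hr^{-1/2},\\ \xi_5&=\gamma^2\langle f_a,Gf_b\rangle\prec h/r.\end{aligned}$$

These are Gaussian polynomials of bounded degree, so the bounds follow from their variances. For $\xi_3$, conditioning on $W^Q$ gives standard deviation $O(\gamma^2\theta^{-1}(\|\Sigma^2\|_F+q/\sqrt{n_k}))=O(r^{-1/2}/d)$. For orthogonal values, $\xi_1=\xi_4=\xi_5=0$.

Independence of $W$ and $B$, together with the symmetry $B\mapsto-B$, makes $\xi_1,\dots,\xi_4$ pairwise uncorrelated. The covariances of $\xi_1$ and $\xi_2$ give the two summands of $\Gamma$. This proves (5).

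Third moments formed from $\xi_1$ and $\xi_2$ vanish if they contain $\xi_2$. Writing $\xi_1$ as a sum over the independent rows of $W$ shows that its third moments are $O(\gamma^4/n^2)=O(h^4)$. Every other product contains one of $\xi_3,\xi_4,\xi_5$. ∎

**Lemma B.2 (Operator norm).** *There is an absolute constant $c_1\ge1$ such that, with $L=512c_1K^8$, (L2) holds at layer $N$ with probability tending to one.*

*Proof.* In this proof $c$ denotes absolute constants. For a unit vector $a$, put $f=\Sigma Ba$ and

$$S=\lambda^2+\gamma^2|a+f|^2=1+\gamma^2(2\langle a,f\rangle+|f|^2),\qquad w=\gamma^2|a+f|^2/S .$$

Then $w\le\min(1,2\gamma^2(1+|f|^2))$. For Gaussian values, given $B$,

$$|Ma|^2/S\overset d=1+2\sqrt{w(1-w)/n}\,g_1+w(|g|^2/n-1),\qquad g\sim\mathcal N(0,I_n).$$

Since $r=o(n)$, the $r$-th moment of this variable is at most $e^{cr^2w/n}$. For orthogonal values, $|Ma|^2=S$. In both cases, for large $n$,

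$$\mathbb E_\ell\big[|Ma|^{2r}\mid B\big]\le\exp\big(cr/d+2r\gamma^2(\langle a,f\rangle+|f|^2)\big).$$

Given $W^Q$, we have $f\sim\mathcal N(0,\chi\Sigma^2/\theta)$. On $\{\chi\le2\}$, the Gaussian moment generating functions give

$$(\mathbb Ee^{4r\gamma^2\langle a,f\rangle})^{1/2}\le e^{8r/d},\qquad(\mathbb Ee^{4r\gamma^2|f|^2})^{1/2}\le e^{8r\mu}.$$

The second bound uses $r\gamma^2\|\Sigma\|^2/\theta=o(1)$. By Cauchy–Schwarz,

$$\mathbb E_\ell\big[|Ma|^{2r};\chi\le2\big]\le e^{r(c/d+8\mu)}.$$

Iterate this along the orbit of a fixed unit vector $u$. Since $\sum_{\ell<N}\mu_\ell\le\log K+o(1)$, optional stopping and Markov's inequality give

$$\mathbb P\big(|M_{N-1}\cdots M_0u|^2>c_1K^8\big)\le e^{-r}+de^{-r/8}.$$

Now take an independent $g\sim\mathcal N(0,I_m)$ and set $z_\ell=m^{-1/2}\sum_\alpha g_\alpha\tilde y_\ell^\alpha$. By (H3) and Gaussian concentration, $\mathbb P(|z_0|>4)\le e^{-r}$. Therefore

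$$\mathbb P(|z_N|^2>16c_1K^8)\le(d+2)e^{-r/8}.$$

Given the network, $z_N\sim\mathcal N(0,\tilde\Sigma_N)$. If $\|\tilde\Sigma_N\|>256c_1K^8/r$, the last event has conditional probability at least $\mathbb P(g_1^2\ge r/16)\ge e^{-r/16}$. So (L2) fails with probability at most $(d+2)e^{-r/16}$. ∎

**Lemma B.3 (Moments).** *With probability tending to one, (L1) and (L3)–(L5) hold at layer $N$, and*

$$\max_{\ell\le N}\Big|\frac{\tilde q_\ell}{\pi_\ell^2}-q_0-\frac{\sigma^2v^2\ell}n\Big|\le\frac{2\gamma^2\kappa L^2+o(1)}r. \tag{6}$$

*Proof.* The entries of $\tilde V/\pi$ are martingales with increments $O_\prec(h)$. They move by $O_\prec(r^{-1/2})$, which gives (L1). The vector $\tilde\delta/\pi$ is also a martingale. By (5), $\mathbb E\|\tilde\delta_N\|_2^2=O(1/r)$, and Markov's inequality gives (L3).

Write $\xi^{\alpha\beta}=\xi(\tilde y^\alpha,\tilde y^\beta)$ and $\Gamma^{\alpha\beta}=\langle\tilde y^\alpha,\Gamma\tilde y^\beta\rangle$. By (L2), each row of $\tilde C$ has root mean square $O(r^{-1/2})$. Each row of $[\Gamma^{\alpha\beta}]$ has root mean square $O(h^2r^{-1/2})$.

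*Proof of (L4) and (6).* We have

$$\tilde H'=(1+\mu)^2\tilde H+2(1+\mu)\,\tilde C\circ\xi/m+\xi\circ\xi/m .$$

The Frobenius norm of $\tilde C\circ\xi/m$ is $O_\prec(r^{-3/2})$. The absolute row sums of its expected square are at most

$$\max_\alpha\operatorname{avg}_{\nu,\beta}\big|\tilde C^{\alpha\nu}\tilde C^{\nu\beta}\,\mathbb E_\ell\xi^{\alpha\nu}\xi^{\nu\beta}\big|=O(h^2r^{-3/2}).$$

Indeed, by (5) the last factor has root mean square $O(h^2r^{-1/2})$ in $\beta$. By (2), these terms sum to $O_\prec(r^{-5/4})$ in operator norm.

The centered parts of $\xi\circ\xi$ sum entrywise to $O_\prec(h^2\sqrt d)=O_\prec(r^{-3/2})$. By (5) and (L1), $\mathbb E_\ell(\xi^{\alpha\beta})^2$ equals $\pi v(\Gamma^{\alpha\alpha}+\Gamma^{\beta\beta})$ up to an error of root mean square $O(h^2r^{-2/5})$. Thus, in operator norm,

$$\frac{\tilde H_\ell}{\pi_\ell^2}=H_0+\sum_{j<\ell}\frac{v\pi_j}{m\pi_{j+1}^2}\big[\Gamma_j^{\alpha\alpha}+\Gamma_j^{\beta\beta}\big]_{\alpha,\beta}+O_\prec(r^{-5/4}).$$

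Multiplying by $P$ on both sides removes the sum, which proves (L4).

Next evaluate the quadratic form at $\mathbf 1/\sqrt m$. The left side becomes $\tilde q_\ell/\pi_\ell^2$, and the $j$-th summand becomes $2v\pi_j\pi_{j+1}^{-2}\operatorname{tr}(\Gamma_j\tilde\Sigma_j)$. Now (6) follows from $\operatorname{tr}\tilde\Sigma=\pi v+o(1)$ and $\|\Gamma-\sigma^2I/(2n)\|\le\gamma^2\kappa L^2h^2$.

*Proof of (L5).* Since $|\tilde k|^2=\operatorname{avg}\tilde C^{\alpha\alpha}\tilde C^{\alpha\beta}\tilde C^{\beta\beta}$,

$$\mathbb E_\ell|\tilde k'|^2=(1+\mu)^3|\tilde k|^2+(1+\mu)(2I_1+I_2)+I_3,$$

with $I_1,I_2,I_3$ as follows. By (L2) and (L3) we have $|\tilde k|\prec1/r$, so Lemma B.1 gives

$$\begin{aligned}I_1&=\operatorname{avg}\mathbb E_\ell\,\xi(\tilde k,\tilde y^\beta)\xi^{\beta\beta}=2\langle\tilde k,\Gamma\tilde k\rangle+2\operatorname{avg}\Gamma^{\beta\beta}\langle\tilde k,\tilde y^\beta\rangle+O_\prec(h^2r^{-2})\prec h^2r^{-3/2},\\ I_2&=\operatorname{avg}\tilde C^{\alpha\beta}\mathbb E_\ell\xi^{\alpha\alpha}\xi^{\beta\beta}=4\operatorname{avg}(\tilde C^{\alpha\beta})^2\Gamma^{\alpha\beta}+O_\prec(h^2r^{-3/2})\prec h^2(r^{-7/5}+1/m),\\ I_3&=\operatorname{avg}\mathbb E_\ell\xi^{\alpha\alpha}\xi^{\alpha\beta}\xi^{\beta\beta}\prec h^2r^{-3/2}.\end{aligned}$$

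Summing over layers gives $\mathbb E|\tilde k_N|^2\prec\eta^{40}/r^2$. Markov's inequality proves (L5). ∎

## C Lemmas on the Softmax Remainder

**Lemma C.1 (One query).** *For $|x|=O(1)$ and any unit vector $u$,*

$$|\psi(x)|\prec\frac{\eta^7}{\sqrt D},\qquad\langle u,\psi(x)-\mathbb E_\ell\psi(x)\rangle\prec\frac{\eta^6}{\sqrt{Dr}},\qquad\Big|\mathbb E_\ell\psi(x)-\frac{|x|^2}{2\theta}k\Big|\prec\frac{\eta^6}D .$$

*Proof.* Since $|\psi(x)|\prec1$, the event $\chi>2$ is negligible. Condition on $W^Q$ outside this event. Then $g=Bx\sim\mathcal N(0,sI)$ with $s=\chi|x|^2/\theta=O(1/\theta)$. Set

$$w_\nu=e^{\langle g,y^\nu\rangle-s\operatorname{tr}\Sigma/2},\qquad\omega_\nu=\mathbb Ew_\nu=e^{s\delta^\nu/2},\qquad U=\operatorname{avg}w_\nu y^\nu,\qquad Z=\operatorname{avg}w_\nu,$$

so that $\psi=U/Z-\Sigma g$.

For scalar or vector coefficients $f_\nu$, the $j$-th Wiener chaos component of $\operatorname{avg}f_\nu w_\nu$ has squared $L^2$ norm

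$$\frac{s^j}{j!}\operatorname{avg}_{\nu,\beta}\omega_\nu\omega_\beta\langle f_\nu,f_\beta\rangle(C^{\nu\beta})^j. \tag{7}$$

By hypercontractivity [12], its $L^p$ norm is at most $(p-1)^{j/2}$ times its $L^2$ norm. So if the averages in (7) are at most $O(1)^jb^2$ for a set of indices $j\ge1$, those components sum to $O_\prec(\sqrt s\,b)$. Denote the components of $U$ by $U_j$.

*Order zero.* Expanding $\omega_\nu$ and using (3),

$$\big|U_0-\tfrac s2k\big|=O\big(s^2\|\Sigma\|^{1/2}\|\delta\|_\infty\|\delta\|_2\big)\prec\eta^6/D .$$

*Order one.* We have $U_1-\Sigma g=Sg$, where $S=\operatorname{avg}(\omega_\nu-1)y^\nu y^{\nu\top}$. Here $\|S\|=O(\eta^6/r)$ and $\|S\|_F^2=O(\|\delta\|_2^2\|H\|)\prec r^{-2}$.

*Orders $j\ge2$.* For $f_\nu=y^\nu$, the average in (7) is at most $O(1)^j\eta^{14}/r$ by (3).

For $f_\nu=\langle u,y^\nu\rangle$, the average is $|\operatorname{avg}\omega_\nu f_\nu(y^\nu)^{\otimes j}|^2$, and $\|f\|_2^2=O(1/r)$. Split

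$$y^{\otimes j}=(y\otimes y-\Sigma)\otimes y^{\otimes(j-2)}+\Sigma\otimes y^{\otimes(j-2)}.$$

By Schur's bound and (3), the first part contributes at most $O(1)^j\eta^{12}/r^2$. The second contributes $q\langle u,U_0\rangle^2=O(r^{-3})$ for $j=2$, and at most $O(1)^jq\|\Sigma\|\|f\|_2^2\le O(1)^jr^{-3}$ for $j\ge3$.

Together with order one, this gives

$$|U-U_0-\Sigma g|\prec\eta^7D^{-1/2},\qquad\langle u,U-U_0-\Sigma g\rangle\prec\eta^6(Dr)^{-1/2}.$$

*The denominator.* Jensen's inequality gives $Z\ge e^{-s\operatorname{tr}\Sigma/2}$, which is bounded below. Also $\mathbb EZ-1=O(s^2\|\delta\|_2^2)$. For $f_\nu=1$ and $j\ge1$, Schur's bound makes the average in (7) at most $O(1)^j/r$. Hence $Z-1\prec D^{-1/2}$.

Since $|U|\prec D^{-1/2}$ and $\langle u,U\rangle\prec(Dr)^{-1/2}$, it follows that

$$|U/Z-U|\prec D^{-1},\qquad\langle u,U/Z-U\rangle\prec D^{-1}r^{-1/2}.$$

Finally, $\mathbb E\chi=1$ and $\chi-1\prec r^{-1/2}$. Combining these estimates with (4) proves the three claims. ∎

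Put $\phi^0=\operatorname{avg}\psi(x^\alpha)$ and $\phi^\alpha=\psi(x^\alpha)-\phi^0$. Let $\mathcal R$ have rows $\phi^\alpha/\sqrt m$, for $1\le\alpha\le m$.

Set $b^\alpha=\langle\bar x,y^\alpha\rangle$ and $\Delta^\alpha=|\delta^\alpha|+|b^\alpha|$. Then $|x^\alpha|^2$ differs from its average by $\delta^\alpha+2b^\alpha$, and

$$V^{\alpha\beta}=|\bar x|^2+b^\alpha+b^\beta+C^{\alpha\beta},\qquad\|\Delta\|_\infty=O(\eta^3),\qquad\|\Delta\|_2=O\big((\log n)^{1/4}r^{-1/2}\big).$$

**Lemma C.2 (Dependence on the query).**

1. $\big|\mathbb E_\ell\phi^\alpha-(\delta^\alpha+2b^\alpha)k/(2\theta)\big|\prec(\Delta^\alpha+r^{-1/2})\,\eta^6/D$.
2. $\|\mathbb E_\ell\mathcal R\mathcal R^\top\|\prec\eta^{14}/(Dr)$.
3. *The vector with entries $\mathbb E_\ell[2\langle\Sigma By^\alpha,\phi^\alpha\rangle+|\phi^\alpha|^2]$ is within $O_\prec(\eta^7/(D\sqrt r))$ of a constant vector, in $\|\cdot\|_2$.*

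*Proof.* Consider the functions

$$F=\mathbb E_\ell\psi(x)-\frac{|x|^2}{2\theta}k,\qquad\Psi_1=\mathbb E_\ell\langle\psi(x),\psi(z)\rangle,\qquad\Psi_2=\mathbb E_\ell\langle\Sigma Bx,\psi(z)\rangle .$$

By rotational invariance of $W^Q$, $F$ depends only on $|x|^2$, and the $\Psi_i$ depend only on $(|x|^2,|z|^2,\langle x,z\rangle)$. Restrict them to balls of small fixed radius around $\pi$ and $(\pi,\pi,\pi\rho)$. By Lemma C.1,

$$|F|\prec\eta^6/D,\qquad\Psi_1\prec\eta^{14}/D,\qquad\Psi_2\prec\eta^7/D .$$

We claim that their first two derivatives obey the same bounds. Since $\rho<1$, we can choose $x,z$ in a fixed plane as smooth functions of their Gram matrix. The $j$-th derivative of the Softmax, as a multilinear map from $\ell^\infty$ to $\ell^1$, is bounded by a constant depending only on $j$. Also $\max_\nu|\langle Ba,y^\nu\rangle|\prec1$ for each unit vector $a$. So the derivatives of every fixed order are $O_\prec(1)$.

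Now use the Landau–Kolmogorov inequality on a ball:

$$\|\nabla^if\|_\infty\le c_j\big(\|f\|_\infty+\|f\|_\infty^{1-i/j}\|\nabla^jf\|_\infty^{i/j}\big).$$

Apply it to $\langle u,F\rangle$, $\Psi_1$ and $\Psi_2$, with $j$ arbitrarily large. Our bounds are at least a fixed negative power of $n$, so the claim follows. The same argument applies to the restrictions of $\Psi_1,\Psi_2$ to $z=x$, as functions of $|x|^2$.

Part 1 is now the Lipschitz bound for $F$.

Write $\Psi_i$ also for the matrix of values at $(x^\alpha,x^\beta)$. The vector in part 3 is the diagonal of $P(2\Psi_2+\Psi_1)P$. By the Lipschitz bounds, the diagonal entries, row averages and column averages of each $\Psi_i$ differ from constants by $O_\prec((\Delta^\alpha+r^{-1/2})\eta^7/D)$. This proves part 3.

For part 2, let $\alpha\ne\beta$. Expand $\Psi_1^{\alpha\beta}$ in $C^{\alpha\beta}$, and then take the mixed difference in $(\delta^\alpha,b^\alpha)$ and $(\delta^\beta,b^\beta)$. This gives

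$$\Psi_1^{\alpha\beta}=u_\alpha+u_\beta+u_0C^{\alpha\beta}+O_\prec\Big(\frac{\eta^{14}}D\Big)\big(\Delta^\alpha+|C^{\alpha\beta}|\big)\big(\Delta^\beta+|C^{\alpha\beta}|\big),$$

with scalars $u_\alpha,u_0\prec\eta^{14}/D$. The formula also holds for $\alpha=\beta$, because $C^{\alpha\alpha}$ is bounded below.

In $\mathbb E_\ell\mathcal R\mathcal R^\top=P\Psi_1P/m$, the first two terms vanish. The matrices $C/m$ and $H$ have norm $O(1/r)$. The matrices $[\Delta^\alpha\Delta^\beta]/m$ and $[\Delta^\alpha|C^{\alpha\beta}|]/m$ have Frobenius norm $O_\prec(1/r)$. Entrywise domination by a nonnegative matrix bounds the operator norm, so part 2 follows. ∎

## D Controlling the Error

**Lemma D.1.** *With probability tending to one, (E1)–(E4) hold at layer $N$.*

*Proof.* The vectors $y^\alpha$, $e^\alpha$ and $e^0$ all follow the rule $u'=Mu+\gamma W\phi$, with $\phi=\phi^\alpha$ or $\phi^0$. For two such vectors,

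$$\langle u_1',u_2'\rangle=(1+\mu)\langle u_1,u_2\rangle+\xi(u_1,u_2)+\gamma^2\mathcal L+\gamma^2\mathcal Q+\mathcal J, \tag{8}$$

where

$$\mathcal L=\langle u_1,\phi_2\rangle+\langle\phi_1,u_2\rangle,\qquad\mathcal Q=\langle\Sigma Bu_1,\phi_2\rangle+\langle\phi_1,\Sigma Bu_2\rangle+\langle\phi_1,\phi_2\rangle .$$

With $J,G$ as in Lemma B.1, the term $\mathcal J$ is $\langle u_1,J\phi_2\rangle+\langle u_2,J\phi_1\rangle$ plus a copy of $\gamma^2\mathcal Q$ with $G$ inserted in each inner product. It is centered given $B$.

If $|u_i|\le\zeta$ with $\zeta\ge\eta^6$, Lemmas B.1 and C.1 give

$$\xi\prec\zeta^2h,\quad\gamma^2(\mathcal L-\mathbb E_\ell\mathcal L)\prec\zeta\eta^6h,\quad\gamma^2\mathcal Q\prec\zeta\eta^7/d,\quad\mathcal J\prec\zeta\eta^7hr^{-1/2}. \tag{9}$$

We improve each of (E1)–(E4) by a positive power of $\eta$. The lemma then follows from Markov's inequality.

*(E1).* Take $u_1=u_2=e^\alpha$ and $\zeta=\eta^6$. By Lemma C.2(1) and (4), $|\mathbb E_\ell\phi^\alpha|\prec\eta^7/D$. So the terms $\gamma^2(\mathbb E_\ell\mathcal L+\mathcal Q)$ sum to $O_\prec(\eta^{13})$. The other increments are centered and sum to $O_\prec(\eta^{12}r^{-1/2})$. Hence $\max_\alpha|e_N^\alpha|^2\prec\eta^{13}$.

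*(E4).* Take $u_1=u_2=e^0$ and $\zeta=\eta^3$. Since $|\mathbb E_\ell\phi^0|\prec\eta^4/D$, the same argument gives $|e^0_N|^2\prec\eta^7$.

*(E2).* Take $u_1=u_2=y^\alpha$ and subtract the recursion for $|\tilde y^\alpha|^2$. The $\xi$ term becomes $\xi(e^\alpha,y^\alpha+\tilde y^\alpha)$. Thus all centered increments are $O_\prec(\eta^6h)$.

By Lemma C.2(1), the vector with entries $\langle y^\alpha,\mathbb E_\ell\phi^\alpha\rangle$ has $\|\cdot\|_2$-norm at most

$$\|\Delta\|_\infty\|\Sigma\|^{1/2}|k|/\theta+O_\prec\big(\eta^6/(D\sqrt r)\big)\prec\eta^6/(D\sqrt r).$$

Lemma C.2(3) bounds $\mathbb E_\ell\mathcal Q$ up to a constant vector, which disappears on centering in $\alpha$. Summing over layers gives $\|\delta_N-\tilde\delta_N\|_2\prec\eta^6r^{-1/2}$.

*(E3).* Apply (8) to $(e^\alpha,e^\beta)$ and divide by $m$. This gives a recursion for $\mathcal G=\mathcal E\mathcal E^\top$. With $\mathcal A=\mathcal EB^\top\Sigma$, the matrix forms of $\mathcal L$ and $\mathcal Q$ are

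$$\mathcal E\mathcal R^\top+\mathcal R\mathcal E^\top\qquad\text{and}\qquad\mathcal A\mathcal R^\top+\mathcal R\mathcal A^\top+\mathcal R\mathcal R^\top .$$

By (9), each centered increment has norm $O_\prec(\eta^{12}/r)$. We check that the expected square of each has norm $O_\prec(\eta^{20}h^2/r)$.

- For $\xi$, (5) gives the bound $4\|\Gamma\|\|\mathcal G\|\operatorname{tr}\mathcal G+O_\prec(\eta^{24}h^2/r)$.
- For $\gamma^2\mathcal L$, put $\mathcal R_c=\mathcal R-\mathbb E_\ell\mathcal R$. Lemmas C.1 and C.2(2) bound both $\|\mathbb E_\ell\mathcal R_c^\top\mathcal R_c\|$ and $\|\mathbb E_\ell\mathcal R_c\mathcal R_c^\top\|$ by $O_\prec(\eta^{12}/(Dr))$. Multiply by $4\gamma^4\|\mathcal E\|^2$.
- For $\gamma^2\mathcal Q$, note that $\mathbb E_\ell\mathcal A\mathcal A^\top=q\mathcal G/\theta$. So each $S\in\{\mathcal A,\mathcal R\}$ has $\|S\|_F^2\prec\eta^{12}/D$ and $\|\mathbb E_\ell SS^\top\|\prec\eta^8/(Dr)$. Use $S_1S_2^\top S_2S_1^\top\preceq\|S_2\|_F^2S_1S_1^\top$, and discard the negligible event $\|S_2\|_F^2>n^\iota\eta^{12}/D$. The result is $O_\prec(\eta^{20}/(d^2r))$.
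- For $\mathcal J$, the entrywise bound (9) suffices.

By (2), the centered increments sum to $O_\prec(\eta^{10}/r)$.

For the drift, Cauchy–Schwarz and Lemma C.2(2) give $\gamma^2\|\mathbb E_\ell\mathcal Q\|\prec\eta^{11}/(dr)$. Lemma C.2(1) and the first inequality in (4) give

$$\|\mathbb E_\ell\mathcal R\|\le O\Big(\frac{\sqrt{\log n}}D\Big)\|\mathcal E\|+O_\prec\Big(\frac{\eta^5}{D\sqrt r}\Big).$$

Therefore, uniformly for $\ell\le N$,

$$\|\mathcal G_\ell\|\le O\Big(\frac{\sqrt{\log n}}d\Big)\sum_{j<\ell}\|\mathcal G_j\|+O_\prec(\eta^9/r).$$

Grönwall's inequality loses a factor $e^{O(\sqrt{\log n})}=n^{o(1)}$. Hence $\|\mathcal E_N\|^2\prec\eta^9/r$. ∎

**Proof of Proposition A.1.** By Lemmas B.2, B.3 and D.1, with probability tending to one all nine bounds hold through layer $N$. On this event $N=\min(d,\inf\{j:\pi_j>K\})$, and $\|V_\ell-\pi_\ell V_\rho\|_{\max}=O(\eta^3)$ for $\ell\le N$.

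The root mean square of $C-\tilde C$ is $o(r^{-1/2})$, so $q=\tilde q+o(1/r)$. Moreover,

$$\pi_{\ell+1}^{-2}-\pi_\ell^{-2}=-\frac{2\gamma^2}\theta\frac{q_\ell}{\pi_\ell^2}+O(d^{-2}).$$

Insert (6) and sum, using $\gamma^2d/\theta=\kappa r$. ∎

## E Proofs of the Main Results

**Proof of Theorem 4.2.** Take $d=\lfloor td_*\rfloor$ and $r=n/(\gamma^2d)$. Then $r\asymp r_*$, and $t^2/3\le\kappa\le t^2/v^2$ for large $n$.

Definition 4.1 implies (H1)–(H3) with a smaller $\epsilon$. To see this, use

$$m\ge\operatorname{tr}\Sigma_0/\|\Sigma_0\|,\qquad|k_0|\le\|\Sigma_0\|^{1/2}\|\delta_0\|_2,\qquad\|H_0\|=O(\|\Sigma_0\|).$$

It also implies $q_0=o(1/r)$.

Let $K=2/\sqrt{1-t_1^2}$. If $\gamma t$ is small enough in terms of $t_1$ and $\rho$, then $\gamma^2\kappa L^2\le1$ and $4\gamma^2\kappa^2L^2\le(1-t_1^2)/2$. Proposition A.1 gives

$$\big|\pi_\ell^{-2}-(1-\ell^2/d_*^2)\big|\le4\gamma^2\kappa^2L^2+o(1)$$

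for $\ell\le d$, up to and including the first layer where $\pi_\ell>K$. This estimate forces $\pi_\ell<K$, so no such layer occurs. Taking inverse square roots and using $\kappa\le t^2/v^2$ proves the theorem. ∎

**Proof of Corollary 4.3.** For part 1, apply Theorem 4.2 with $t_1=1/2$ and small $t$. If $d/d_*\to0$, the deviation is at most $ct^4+o(1)$ for every small $t$. Conversely, suppose $d\ge td_*$ along a subsequence. The diagonal entries at layer $\lfloor td_*\rfloor$ are then at least $1+t^2/2-ct^4-o(1)$, which exceeds $1+t^2/4$ once $t$ is small.

For part 2, choose $t=t_1\in(\sqrt{1-K^{-2}},1)$. The function $(1-s^2)^{-1/2}$ is increasing and crosses $K$ at $s=\sqrt{1-K^{-2}}$ with positive slope. An $O(\gamma^2)$ error therefore moves the crossing by $O(\gamma^2)$.

For part 3, the theorem applies to every fixed $t<1$ with error $o(1)$. Take $t>s$ if $s<1$, and let $t\uparrow1$ otherwise. ∎

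**Proof of Theorem 4.4.** Take $r=n$ and $d=\lfloor tn\theta\rfloor$, so $\kappa=t+o(1)$. We check that (H3) holds, with a smaller $\epsilon$, with probability tending to one.

Write $x_0^\alpha=\sqrt\rho\,u+g^\alpha$ with $g^\alpha\sim\mathcal N(0,vI/n)$, and let $\bar g=\operatorname{avg}g^\alpha$. Standard Gaussian concentration gives

$$\|V_0-V_\rho\|_{\max}=O\Big(\sqrt{\tfrac{\log n}n}\Big),\quad\Big\|\Sigma_0-\frac vnI\Big\|=o\Big(\frac1n\Big),\quad\|\delta_0\|_2^2=O\Big(\frac1n\Big),\quad|\bar g|=O(m^{-1/2}).$$

The vectors $(|g^\alpha|^2-v)g^\alpha$ are independent and centered, so

$$k_0=\operatorname{avg}(|g^\alpha|^2-v)(g^\alpha-\bar g)-2\Sigma_0\bar g=O_\prec\big((nm)^{-1/2}\big).$$

The vectors $g^\alpha\otimes g^\alpha-vI/n$ are independent, have norm $O_\prec(1)$, and have second-moment matrix of norm at most $2/n^2$. By (2), their empirical second-moment matrix has norm $O_\prec(n^{-2}+m^{-1})$. After centering, replacing $g^\alpha$ by $y_0^\alpha$ changes the square root of this norm by at most $2|\bar g|\|\Sigma_0\|^{1/2}$. Hence $\|PH_0P\|\prec n^{-2}+m^{-1}$, which completes (H3).

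Condition on the input and apply Proposition A.1 with $K=2$, $\sigma=0$ and $q_0=(1+o(1))v^2/n$. It gives

$$\big|\pi_\ell^{-2}-1+2v^2\ell/(n\theta)\big|\le4L^2t^2+o(1).$$

For $t$ below an absolute constant, this keeps $\pi_\ell<2$ through layer $d$. Taking inverse square roots proves the theorem. ∎
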